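# No Reason to Opt Out: Dominance-Solvable Commitments with Multiple Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider leaders who may either join a commitment to a correlated strategy or leave it and play as followers. As in the model of Castiglioni, Marchesi, and Gatti, followers obey any incentive-compatible recommendation. Existing solution concepts make joining *one* equilibrium of the agreement stage. We ask when it can be made the *only* rational behavior. We let the leaders choose simultaneously among finitely many ways of opting in, and we use no payments.

For every finite game, we characterize the commitments that can be made the unique outcome of iterated strict dominance with all leaders joining. The leaders must admit a *recruitment order*, and each must get more than her *effective punishment value*. Given a polynomial-time stability oracle, these conditions can be tested and a nearly optimal agreement can be built in polynomial time. In contrast, if joining must be a best reply whatever the others do, deciding whether a given value is attainable is EXPTIME-complete, even in polymatrix games on a star.

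## 1 Introduction

The power to commit is a central topic in algorithmic game theory. A single leader who commits to a mixed strategy [Conitzer and Sandholm, 2006] or to a correlated one [Conitzer and Korzhyk, 2011] only has to optimize. Several leaders must also agree.

Castiglioni et al. [2019; 2021] model this with an agreement stage, in which any leader can opt out and become a follower. Their *Stackelberg correlated equilibria* (SCEs) require universal participation to be a Nash equilibrium of this stage. Their SCEs *with perfect agreement* require it to be subgame perfect. Neither concept requires the equilibrium to be unique. For instance, a leader who fears that someone else will leave an SCE may prefer to leave too, rather than be bound to a costly punishment. These concepts therefore leave open which commitments can be brought about without first coordinating the leaders' expectations.

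The same issue arises for mediators [Monderer and Tennenholtz, 2009] and conditional commitments. The folk theorem of Kalai et al. [2010] supports every feasible, individually rational payoff of a two-player game, each as one equilibrium among many. Xiong [2018] designs commitment protocols that achieve Pareto efficiency. Salcedo [2013] characterizes what a mediator can sustain in some Nash equilibrium without delegation. Sandomirskiy and Wincelberg [2026] characterize the games that have only one individually rational correlated outcome. Our aim is to single out a *prescribed* outcome when many can be sustained.

Our techniques have several sources. The closest is the work of Abreu and Matsushima [1992; 1994], from which we take the idea of splitting an outcome into many small lotteries and fining the first player to depart from the target. Their designer controls the outcome after every message profile. Ours loses control of any leader who opts out, and can punish her only with the help of other volunteers. We also use divide-and-conquer recruitment [Segal, 2003; Winter, 2004], assurance contracts [Bagnoli and Lipman, 1989], player-specific punishments [Abreu et al., 1994], and an analogue of the effective minimax value of Wen [1994].

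### Original Contributions

We keep the play stage of Castiglioni et al., including its assumption that followers obey. In the agreement stage, the leaders move simultaneously and may have several opt-in messages.

Our main result is a necessary and sufficient condition, valid in every finite game, for a commitment by all the leaders to be the unique outcome of iterated strict dominance (Theorem 1). It has an all-or-nothing form. Either every device has an equilibrium in which some leader stays out, or every commitment strictly above the effective punishment values can be implemented exactly.

The prisoner's dilemma falls in the first case. However, if all leaders can gain over some correlated equilibrium, one initial round of weak dominance restores the positive conclusion (Theorem 2).

Next, we compare these agreements with SCEs. Under either hypothesis, if no two leaders have equivalent utilities, the outcomes we implement are dense among the stable ones. They can include outcomes that no perfectly stable agreement attains. We also give matching bounds on the number of messages needed in a family of three-leader games (Theorem 3).

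Finally, we study computation. With a polynomial-time stability oracle, our agreements can be optimized to within $\varepsilon$ in time polynomial in the game size and $\log(1/\varepsilon)$ (Theorem 4). The seemingly simpler requirement that opting in be always a best reply leads to an EXPTIME-complete problem, in games that do have such an oracle (Theorem 5). That problem becomes tractable if a fixed incentive to opt out is tolerated (Theorem 6).

Complete proofs are in Appendices A, B, and C.

## 2 Preliminaries

### 2.1 Stackelberg Games and Stable Agreements

A *Stackelberg game* (SG) consists of a finite game $G=(N,\{S_p\},\{u_p\})$ and a partition of $N$ into leaders $L$ and followers $F$. We let $n=|L|\ge1$ and scale the leaders' utilities to $[0,1]$. An *outcome* is a distribution $x$ over strategy profiles, and $u_p(x)$ is the expected utility of $p$. Player $p$ is *obedient* in $x$ if
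$$\sum_{s_{-p}}x(s_p,s_{-p})\big(u_p(s_p,s_{-p})-u_p(s_p',s_{-p})\big)\ge0\qquad\text{for all }s_p,s'_p\in S_p.$$

For $A\subseteq L$, let $D(A)$ be the set of outcomes in which all players outside $A$ are obedient. These are the outcomes available when the leaders in $A$ are committed. The sets $D(A)$ are nonempty polytopes that grow with $A$, and $D(\varnothing)$ is the set of correlated equilibria (CEs). We write $A+p$ and $A-p$ for adding and removing an element.

Castiglioni et al. [2019] specify an outcome $x_\pi\in D(L\setminus\pi)$ for every sequence $\pi$ of distinct defecting leaders. The vector $[x_\pi]$ is *perfectly stable* if $u_p(x_\pi)\ge u_p(x_{\pi p})$ for all $\pi$ and all leaders $p\notin\pi$. It is *stable* if this holds for $\pi=\varnothing$. Its outcome is $x_\varnothing$. The set of stable outcomes is therefore
$$\mathcal X^{S}=\Big\{x\in D(L):\ u_p(x)\ge\min_{D(L-p)}u_p\ \text{ for all }p\in L\Big\}.$$
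The SCE outcomes are the points of $\mathcal X^S$ that are Pareto optimal for the leaders.

### 2.2 The Stability Oracle

Given $A\subseteq L$, a *stability oracle* maximizes a linear combination of utilities over $D(A)$. It also accepts constraints $u_p(x)\ge u_p(x_p)$, for given outcomes $x_p$ and leaders $p\in A$.

In computational statements, the numbers of players and actions are polynomial in the input size, utilities are rational and computable in polynomial time, and outcomes are listed by their supports. Polynomial-time oracles exist for normal-form, anonymous, and symmetric games, and for graphical and polymatrix games of bounded treewidth [Castiglioni et al., 2019, Section 7]. Our objectives have the form $f_\lambda=\sum_{p\in L}\lambda_pu_p$, with $\lambda\in[0,1]^L$.

## 3 Agreements by Dominance

**Definition 1.** A *device* gives each leader $p$ a finite message set $M_p$ containing the message $0$ (Opt-Out). To each message profile $m$ it assigns an outcome
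$$g(m)\in D(A(m)),\qquad A(m)=\{p\in L:m_p\ne0\}.$$
The SG is then played in two stages.

- **Agreement.** The leaders simultaneously send messages, and $m$ is made public.
- **Play.** Private recommendations are drawn from $g(m)$. The leaders in $A(m)$ are bound by them. All other players follow them, which is optimal by obedience.

The *agreement game* is the finite game among the leaders with payoffs $u_p(g(m))$. We delete dominated messages from it one at a time, and we allow domination by mixed messages.

**Definition 2.** An outcome $x\in D(L)$ is:

- *strictly solvable* if, for some device, a sequence of deletions of strictly dominated messages leaves only profiles $m$ with $A(m)=L$ and $g(m)=x$;
- *weakly solvable* if the same holds for deletions of weakly dominated messages;
- a *dominant agreement* if some device has a profile $m^*$ with $A(m^*)=L$ and $g(m^*)=x$, where each $m_p^*$ is a best reply to every $m_{-p}$.

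Strict solvability means that common knowledge of rationality in the agreement game is enough to produce $x$. Two notions determine when it is possible.

**Definition 3.** An ordering $p_1,\dots,p_n$ of the leaders, with $A_i=\{p_1,\dots,p_i\}$, is a *recruitment order* if
$$\max_{D(A_i)}u_{p_i}>\min_{D(A_{i-1})}u_{p_i}\qquad\text{for all }i.$$

In words, once her predecessors have joined, the best that a leader can be offered for joining exceeds the worst that she can face by staying out.

**Definition 4.** Leaders $p$ and $q$ are *equivalent* if $u_q$ is a positive affine transformation of $u_p$ on $D(L)$. Let $E(p)$ be the equivalence class of $p$. Her *effective punishment value* is
$$v_p=\min_{D(L\setminus E(p))}u_p.$$

If no two leaders are equivalent, these values are the thresholds that define $\mathcal X^S$.

## 4 On the Existence of Dominance-Solvable Agreements

**Theorem 1.** *In every SG, an outcome $x\in D(L)$ is strictly solvable if and only if:*

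1. *the leaders admit a recruitment order; and*
2. *$u_p(x)>v_p$ for every leader $p$.*

*In that case, the device can be chosen so that a single profile survives.*

*Proof sketch.* The recruitment order yields a two-message *seed* device in which everyone joins, although its outcome may be far from $x$. We replace Opt-In with a ladder of messages $1,\dots,K$.

Message $1$ shields a leader from carrying out any punishment beyond those of the seed, so it can eliminate Opt-Out. Higher messages authorize a larger probability of playing $x$, and of punishing a leader who lags behind. The lowest leader also suffers a small sanction. The steps are so short that escaping the sanction is worth the cost of climbing one more. Thus the ladder is deleted from the bottom up, and its top yields exactly $x$. ∎

When the first condition fails, even a unique Nash equilibrium with full participation is impossible.

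**Proposition 1.** *If there is no recruitment order, every device has a Nash equilibrium in which some leader opts out with probability one.*

Many such games can be handled with a single round of weak dominance. We say that an SG has *gains from agreement* if there are a CE $y$ and an outcome $w\in D(L)$ with $u_p(w)>u_p(y)$ for every leader $p$.

**Theorem 2.** *Suppose that the SG has gains from agreement, and let $x\in D(L)$ satisfy $u_p(x)>v_p$ for all $p\in L$. There is a device in which:*

1. *Opt-Out is weakly dominated for every leader;*
2. *once Opt-Out is deleted, iterated strict dominance leaves a single profile;*
3. *this profile is a strict Nash equilibrium with outcome $x$.*

*Conversely, in every SG, a weakly solvable outcome satisfies $u_p(x)\ge v_p$ for all $p\in L$.*

In particular, the surviving profile is the only Nash equilibrium that uses no weakly dominated message.

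**Example 1.** Let both players be leaders, and leave utilities unscaled. The battle of the sexes with payoffs $(2,1)$, $(1,2)$, and $(0,0)$ has equilibria with different payoffs for each player. Hence either ordering is a recruitment order. The strictly solvable outcomes are exactly those giving both players more than $2/3$.

In the prisoner's dilemma, a lone leader cannot gain by committing, so no outcome is strictly solvable. Yet Theorem 2 implements every outcome that both players strictly prefer to mutual defection.

## 5 Dominance-Solvable Agreements and Other Solution Concepts

First, we relate our agreements to SCEs.

**Corollary 1.** *If a recruitment order exists, some SCE outcome is strictly solvable. If, in addition, no two leaders are equivalent, the closure of the set of strictly solvable outcomes is $\mathcal X^S$. Both statements hold for weak solvability in SGs with gains from agreement.*

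Under these assumptions, uniqueness costs nothing in the supremum of any linear objective. Its price is the number of messages, which cannot be bounded in terms of the numbers of players and actions.

**Theorem 3.** *For all $\alpha\in(0,1/256]$ and $\beta\in(0,1]$, there is an SG with three leaders, no followers, and at most three actions per player, having an SCE outcome $x$ such that:*

1. *$x$ is strictly solvable with $O(\beta^{-1}\log(1/\alpha))$ messages;*
2. *every device that solves $x$, even weakly, has $\Omega(\beta^{-1}\log(1/\alpha))$ messages;*
3. *$x$ is not the outcome of any perfectly stable vector.*

So far, uniqueness has concerned the agreement stage, with obedience assumed afterwards. This assumption can be dropped in games with a unique Nash equilibrium. To do so, we let the device publicly *release* all the players, who then play $G$ without recommendations.

**Proposition 2.** *Suppose that $F=\varnothing$, that no two leaders are equivalent, and that $G$ has a unique Nash equilibrium, to which all players strictly prefer some outcome. Let $u_p(x)>v_p$ for all $p$. Then there is a device with release for which conclusions 1–3 of Theorem 2 hold, whichever equilibria are played in the subgames of the play stage.*

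## 6 Computational Complexity

### 6.1 Computing Dominance-Solvable Agreements

We represent a device by a polynomial-time algorithm that computes $g(m)$ from messages of polynomial bit length.

**Theorem 4.** *With a polynomial-time stability oracle, the following tasks take polynomial time:*

1. *deciding whether a recruitment order exists, and whether there are gains from agreement;*
2. *deciding whether a given outcome is strictly solvable;*
3. *constructing the devices of Theorems 1 and 2, when their hypotheses hold.*

*If a recruitment order exists, one can also compute a strictly solvable outcome whose value $f_\lambda$ is within $\varepsilon$ of the supremum over such outcomes. This takes time polynomial in the input size and $\log(1/\varepsilon)$. The same holds for weakly solvable outcomes in SGs with gains from agreement.*

### 6.2 Computing Dominant Agreements

One might hope to avoid iterated reasoning by using dominant agreements. For these, extra messages do not help.

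**Lemma 1.** *An outcome $x$ is a dominant agreement if and only if there are outcomes $x_T\in D(L\setminus T)$, for $T\subseteq L$, with $x_\varnothing=x$ and*
$$u_q(x_T)\ge u_q(x_{T+q})\qquad\text{for all }T\text{ and all }q\in L\setminus T.\tag{1}$$

*Proof.* Given a device, let $x_T$ be its outcome when the leaders in $T$ send $0$ and the others follow $m^*$. Conversely, the outcomes $x_T$ define a two-message device. ∎

Dominant agreements are thus the outcomes of perfectly stable vectors that ignore the order of defections. Castiglioni et al. [2019] require their protocols to record this order, and show that forgetting it can reduce the optimal value. We show that the resulting problem is provably intractable.

**Theorem 5.** *Deciding whether some dominant agreement gives a specified leader at least a specified utility is EXPTIME-complete for polymatrix games on a star with two followers.*

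*Proof sketch.* By (1), a low utility for $q$ propagates from $T$ to $T+q$, and a high utility propagates from $T+q$ to $T$. Information can therefore travel along exponentially long zigzags in the lattice of subsets. We use them to simulate an alternating polynomial-space machine. The difficulty is that every constraint holding at $T$ also holds at its supersets. We prevent spurious derivations with a stronger signal, which starts at $\varnothing$ and certifies the sets that encode configurations. ∎

These games have a polynomial-time stability oracle, so Theorem 4 applies to them. Since $\mathsf P\ne\mathsf{EXPTIME}$, no polynomial-time algorithm solves the problem of Theorem 5. A constant slack in the incentives removes this obstacle.

**Theorem 6.** *Suppose that a polynomial-time stability oracle is available, and let $d\ge1$ be an integer. In time $n^{O(d)}$ times a polynomial in the input size, one can compute a compactly represented family $x_T\in D(L\setminus T)$ such that:*

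1. *each inequality in (1) is violated by at most $1/d$;*
2. *$f_\lambda(x_\varnothing)$ is at least the value of every dominant agreement.*

*The analogous statement holds for perfectly stable vectors.*

## 7 Discussion

We have determined which commitments by all the leaders can be forced by iterated strict dominance. When a recruitment order exists and no two leaders are equivalent, they coincide with the stable outcomes up to the boundary. The weakest stability notion of Castiglioni et al. then also describes what can be implemented uniquely.

Some limits remain. Our devices use simultaneous messages and knowledge of the utilities. Outside Proposition 2, we rely on obedience in the play stage. The ladder requires long chains of reasoning, a feature for which Glazer and Rosenthal [1992] criticized Abreu–Matsushima mechanisms. Theorem 3 shows that large message sets, at least, are unavoidable. Finally, we characterize weak solvability only up to the boundary and only under gains from agreement. The remaining cases are open.

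## References

- D. Abreu, P. Dutta, and L. Smith. The folk theorem for repeated games: A NEU condition. *Econometrica*, 62, 1994.
- D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica*, 60, 1992.
- D. Abreu and H. Matsushima. Exact implementation. *Journal of Economic Theory*, 64, 1994.
- M. Bagnoli and B. Lipman. Provision of public goods: Fully implementing the core through private contributions. *Review of Economic Studies*, 56, 1989.
- M. Castiglioni, A. Marchesi, and N. Gatti. Be a leader or become a follower: The strategy to commit to with multiple leaders. *IJCAI*, 2019. Extended version: arXiv:1905.13106.
- M. Castiglioni, A. Marchesi, and N. Gatti. Committing to correlated strategies with multiple leaders. *Artificial Intelligence*, 2021.
- A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. *Journal of the ACM*, 28, 1981.
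- V. Conitzer and D. Korzhyk. Commitment to correlated strategies. *AAAI*, 2011.
- V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.
- J. Glazer and R. Rosenthal. A note on Abreu–Matsushima mechanisms. *Econometrica*, 60, 1992.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- A. T. Kalai, E. Kalai, E. Lehrer, and D. Samet. A commitment folk theorem. *Games and Economic Behavior*, 69, 2010.
- D. Monderer and M. Tennenholtz. Strong mediated equilibrium. *Artificial Intelligence*, 173, 2009.
- B. Salcedo. Implementation without commitment in moral hazard environments. arXiv:1303.0916, 2013.
- F. Sandomirskiy and B. Wincelberg. Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470, 2026.
- I. Segal. Coordination and discrimination in contracting with externalities: Divide and conquer? *Journal of Economic Theory*, 113, 2003.
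- Q. Wen. The "folk theorem" for repeated games with complete information. *Econometrica*, 62, 1994.
- E. Winter. Incentives and discrimination. *American Economic Review*, 94, 2004.
- S. Xiong. Commitment design. Working paper, 2018.

## A Omitted Proofs for Section 4

### A.1 Necessary Conditions

*Necessity in Theorem 1.* Fix a device and a sequence of deletions that strictly solve $x$. Order the leaders by the time at which their message $0$ is deleted.

Just before this happens for $p_i$, there remains a profile $m$ with $A(m)=A_{i-1}$. Since $0$ is strictly dominated, some nonzero message of $p_i$ does strictly better against $m_{-p_i}$. The two outcomes lie in $D(A_{i-1})$ and $D(A_i)$, respectively. Hence the ordering is a recruitment order.

Now fix a surviving profile $m^*$ and a leader $p$. Put $E=E(p)$ and
$$\phi(m_E)=u_p\big(g(m_E,m^*_{-E})\big).$$
No component of a maximizer of $\phi$ is ever deleted. Indeed, the first such deletion would give some member of $E$ a strictly better reply, which would increase $\phi$ by equivalence. So every maximizer survives. It follows that $\max\phi=u_p(x)$ and that the all-zero profile $0_E$ is not a maximizer. Since $g(0_E,m^*_{-E})\in D(L\setminus E)$, we get $u_p(x)>\phi(0_E)\ge v_p$. ∎

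*Necessity in Theorem 2.* Define $\phi$ in the same way. If a component of a remaining maximizer is deleted, some message in the dominating mixture does at least as well, and it can replace that component. So some maximizer survives, and $u_p(x)=\max\phi\ge\phi(0_E)\ge v_p$. ∎

*Proof of Proposition 1.* Start from $A=\varnothing$, and repeatedly add any leader $p\notin A$ satisfying
$$\max_{D(A+p)}u_p>\min_{D(A)}u_p.\tag{2}$$
If there is no recruitment order, this process stops at some $A\neq L$. Fix the messages of the leaders outside $A$ at $0$, and let those in $A$ play a mixed equilibrium of the resulting game. A leader $p\notin A$ gets at least $\min_{D(A)}u_p$, and at most $\max_{D(A+p)}u_p$ by deviating. Since (2) fails, she cannot gain. ∎

### A.2 Seeds and Sanctions

Let $\sigma$ assign an outcome $\sigma(A)\in D(A)$ to each $A\subseteq L$. For $p\notin B$, write
$$\partial_p(B)=u_p(\sigma(B+p))-u_p(\sigma(B)).$$
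We call $\sigma$ a *seed* if $\mu=\min_p\partial_p(L-p)$ is positive. If a seed exists, no leader's utility is constant on $D(L)$.

**Lemma 2.**

*(a) Suppose that the inequalities of a recruitment order hold with gap at least $\theta\in(0,1]$. Then there is a seed with $\partial_{p_i}(B)\ge(\theta/3)^n$ whenever $A_{i-1}\subseteq B\subseteq L-p_i$.*

*(b) If there are gains from agreement, there is a seed with $\partial_p(B)\ge0$ for all $p$ and $B\subseteq L-p$.*

*Proof.* (a) Fix a CE $y$. Choose $y_i^+\in D(A_i)$ and $y_i^-\in D(A_{i-1})$ with $u_{p_i}(y_i^+)-u_{p_i}(y_i^-)\ge\theta$, and set
$$h_i(B)=\begin{cases}y_i^+&\text{if }A_i\subseteq B,\\ y_i^-&\text{if }A_{i-1}\subseteq B\text{ and }p_i\notin B,\\ y&\text{otherwise.}\end{cases}$$
Then $h_i(B)\in D(B)$. Let $\sigma=\sum_i\omega_ih_i$, where the weights sum to one and $\omega_{i+1}=\omega_i\theta/3$. Note that $\omega_1\ge2/3$.

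Add $p_i$ to a set $B\supseteq A_{i-1}$. The terms before $i$ do not change. Term $i$ raises her utility by at least $\omega_i\theta$. The later terms lower it by at most $\sum_{k>i}\omega_k\le\omega_i\theta/2$. Her net gain is at least $\omega_n\theta/2\ge(\theta/3)^n$.

(b) With $y$ and $w$ as in the definition, let $\sigma(L)=w$ and $\sigma(A)=y$ for $A\ne L$. ∎

For the rest of this appendix, fix a seed and a target $x\in D(L)$ with
$$\gamma=\min_p\big(u_p(x)-v_p\big)>0.$$
Let $E_1,\dots,E_r$ be the equivalence classes, and let $c(p)$ be the index of the class of $p$. Choose $z_c\in D(L\setminus E_c)$ with $u_p(z_c)=v_p$ for all $p\in E_c$. One outcome serves the whole class, because its members rank outcomes identically.

The next lemma adapts a construction of Abreu et al. [1994].

**Lemma 3.** *There are $a_1,\dots,a_r\in D(L)$ and $\delta\in(0,1]$ such that, for all $p\in E_c$ and $d\ne c$,*
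$$v_p+\gamma/2\le u_p(a_c)\le u_p(x),\qquad u_p(a_d)\ge u_p(a_c)+\delta.\tag{3}$$

*Proof.* We first show that two leaders $p,q$ are either equivalent or rank some two outcomes of $D(L)$ in strictly opposite ways. Let $e^+$ and $e^-$ maximize and minimize $u_p$ on $D(L)$. If $u_q(e^+)<u_q(e^-)$, we are done.

Otherwise, choose $\xi\ge0$ so that $f=u_q-\xi u_p$ has the same value at $e^+$ and $e^-$. If $f$ is constant on $D(L)$, then $\xi>0$ because $u_q$ is not constant, so the leaders are equivalent.

If $f$ is not constant, maximizing or minimizing it gives $e$ with $f(e)\ne f(e^+)$. Take $e'$ on the segment $[e^-,e^+]$ with $u_p(e')=u_p(e)$. Then $u_q(e)\ne u_q(e')$. After swapping names if needed, $\rho=(u_q(e)-u_q(e'))/3$ is positive. Now $q$ strictly prefers $(1-\rho)e+\rho e^-$ to $(1-\rho)e'+\rho e^+$, and $p$ strictly prefers the reverse.

Fix such a pair of outcomes for every two classes. Let $e_c$ be the average, over all these pairs, of the member that class $c$ likes less, with ties broken arbitrarily. If $r=1$, let $e_1=x$. For $p\in E_c$ and $d\ne c$, we have $u_p(e_d)>u_p(e_c)$. Indeed, the weak inequality holds term by term, and it is strict for the pair chosen for $c$ and $d$.

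Let $\underline e_c$ minimize the utility of class $c$ on $D(L)$, and put
$$a_c=\Big(1-\frac\gamma2\Big)x+\frac\gamma2\big[(1-\gamma)\underline e_c+\gamma e_c\big].$$
For $p\in E_c$, the bracket has utility between $0$ and $v_p+\gamma\le u_p(x)$. This gives the first part of (3). Since $u_p(\underline e_d)\ge u_p(\underline e_c)$, we also have
$$u_p(a_d)-u_p(a_c)\ge\frac{\gamma^2}{2}\big(u_p(e_d)-u_p(e_c)\big)>0.\tag{4}$$
Let $\delta$ be the least of these differences, or $1$ if $r=1$. ∎

### A.3 The Ladder

Set
$$H=\lceil\log_2(2/\mu)\rceil,\qquad R=\lceil1/\delta\rceil,\qquad K=HR+1.\tag{5}$$
Define $t_0=0$ and $t_{1+hR+i}=2^{h-H}(1+i/R)$ for $0\le h<H$ and $0\le i\le R$. Then
$$0<t_1\le\mu/2,\qquad t_K=1,\qquad 0<t_{k+1}-t_k\le\delta t_k\quad(1\le k<K).$$
Let $\eta=t_1\gamma/4$, so that $\eta\le1/8$.

Every leader has messages $0,\dots,K$. In a profile $m$, the *level* of a class is the smallest message sent by its members. The *blamed* class $b$ is the class of lowest level, with ties broken toward the smallest index. Let $j$ be its level. Let $j'$ be the lowest level of the other classes, with $j'=K$ if $r=1$.

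The device is $g=(1-\eta)g_1+\eta g_2$, where
$$g_1(m)=\begin{cases}x&\text{if }j=K,\\ \sigma(A(m))&\text{if }j=0\text{ and }j'\le1,\\ t_ja_b+(t_{j'}-t_j)z_b+(1-t_{j'})\,\sigma(A(m))&\text{otherwise,}\end{cases}$$
$$g_2(m)=\begin{cases}\sigma(A(m))&\text{if }j=0,\\ \dfrac1n\displaystyle\sum_{p\in L}\Big[\frac{m_p}{K}x+\Big(1-\frac{m_p}K\Big)z_{c(p)}\Big]&\text{if }j\ge1.\end{cases}$$

We check that $g(m)\in D(A(m))$. If $j\ge1$, all leaders have opted in and every term lies in $D(L)$. If $j=0$, then $a_b$ has weight zero. Moreover, $z_b$ is used only when $j'\ge2$, in which case $L\setminus E_b\subseteq A(m)$. So $g$ is a device, and $g(K,\dots,K)=x$.

In the next two lemmas, fix $p\in E_c$ and $m_{-p}$. Let $\ell$ be the lowest level of the classes other than $c$, with $\ell=K$ if $r=1$.

**Lemma 4.** *Let $B$ be the set of other leaders who opt in, and let $\Delta$ be the gain of $p$ from sending $1$ instead of $0$. If $B\ne L-p$, then $\Delta$ is a positive multiple of $\partial_p(B)$. If $B=L-p$, then $\Delta>0$.*

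*Proof.* Suppose that $B\ne L-p$. For both messages, $g_2=\sigma(A(m))$. There are two cases for $g_1$.

- If $\ell=0$, both messages give $j=0$ and $j'\le1$, so $g_1=\sigma(A(m))$.
- If $\ell\ge1$, another member of $E_c$ has opted out. Both messages give $b=c$, $j=0$, and $j'=\ell$. Thus $g_1=\tau z_c+(1-\tau)\sigma(A(m))$, with the same $\tau\in[0,1]$ for both messages.

In either case, $\Delta=\kappa\,\partial_p(B)$ for some $\kappa\ge\eta$.

Suppose now that $B=L-p$.

- If $\ell=1$, then $g_1$ changes from $\sigma(L-p)$ to $t_1a_b+(1-t_1)\sigma(L)$, for some $b$. The gain is at least $\mu-t_1\ge t_1$.
- If $\ell\ge2$, then $g_1$ changes from $t_\ell z_c+(1-t_\ell)\sigma(L-p)$ to $t_1a_c+(t_\ell-t_1)z_c+(1-t_\ell)\sigma(L)$. By (3), the gain is at least $t_1\gamma/2$.

So $p$ gains at least $2\eta$ in $g_1$ and loses at most $1$ in $g_2$. Hence $\Delta\ge2\eta(1-\eta)-\eta>0$. ∎

**Lemma 5.** *Let $1\le k<K$. Suppose that all the other leaders send at least $k$, and that those in $E_1,\dots,E_{c-1}$ send at least $k+1$. Then $p$ strictly prefers $k+1$ to $k$.*

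*Proof.* The move raises her utility in $g_2$ by at least $\gamma/(nK)$. It suffices to show that she does not lose in $g_1$.

If another member of $E_c$ sends $k$, then $g_1$ is unchanged. Otherwise, the level of $E_c$ rises from $k$ to $k+1$. Before the move, class $c$ is blamed and
$$g_1=t_ka_c+(t_\ell-t_k)z_c+(1-t_\ell)\sigma(L).$$
After the move, there are three cases.

- *All levels equal $K$.* Then $\ell=K$, and a mixture of $a_c$ and $z_c$ is replaced by $x$. By (3), she does not lose.
- *Some level is below $K$, and $c$ is still blamed.* Weight $t_{k+1}-t_k$ moves from $z_c$ to $a_c$. By (3), she gains.
- *Some level is below $K$, and a class $d\ne c$ is blamed.* Both before and after the move, the two lowest levels lie in $\{k,k+1\}$. So both mixtures put weight at least $1-t_{k+1}$ on $\sigma(L)$. A further weight $t_k$ moves from $a_c$ to $a_d$. The remaining weight is $t_{k+1}-t_k$. Her gain is therefore at least $\delta t_k-(t_{k+1}-t_k)\ge0$. ∎

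*Sufficiency in Theorems 1 and 2.* With the seed of Lemma 2(a), Lemma 4 lets us delete message $0$ by strict dominance for $p_1,\dots,p_n$ in turn. With the seed of Lemma 2(b), it shows that $1$ weakly dominates $0$ for every leader. This remains true as the other zeros are deleted, because the gain is strict when all the others opt in.

Next, for $k=1,\dots,K-1$, delete message $k$ for the members of $E_1$, then for those of $E_2$, and so on. By Lemma 5, each deleted message is strictly dominated by $k+1$. Only $(K,\dots,K)$ remains.

Finally, when all the others send $K$, the two lemmas show that a leader's utility is strictly increasing in her message. So this profile is a strict Nash equilibrium. ∎

## B Omitted Proofs for Section 5

*Proof of Corollary 1.* Let $w=\sigma(L)$ for the relevant seed of Lemma 2. We have $u_p(w)>v_p$ for all $p$. In case (a), the seed itself strictly solves $w$, so this follows from necessity in Theorem 1. In case (b), $u_p(w)>u_p(y)\ge v_p$.

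Maximize $\sum_{p\in L}u_p$ over the outcomes of $D(L)$ that give each leader at least $u_p(w)$. The maximizer is stable, Pareto optimal, and strictly above the values $v_p$. It is therefore a solvable SCE outcome.

If no two leaders are equivalent, the necessary conditions place all solvable outcomes in $\mathcal X^S$. Conversely, for $x\in\mathcal X^S$ and $\varepsilon\in(0,1)$, the outcome $(1-\varepsilon)x+\varepsilon w$ is solvable. ∎

*Proof of Theorem 3.* Leaders 1 and 2 have actions $\mathsf a,\mathsf b,\mathsf h$, and leader 3 has one action. For $\{p,q\}=\{1,2\}$, define the loss
$$\ell_p(s)=\alpha\,\mathbf 1[(s_1,s_2)\ne(\mathsf a,\mathsf a)]+\tfrac{1+\beta}4\,\mathbf 1[s_p=\mathsf h]+\tfrac14\,\mathbf 1[s_q=\mathsf h].$$
Let $u_p=1-\ell_p$ and $u_3=(\ell_1+\ell_2)/2$. We use three facts.

- Every outcome is Pareto optimal, since $u_1+u_2+2u_3=2$.
- Every outcome satisfies $\ell_q\le(1+\beta)\ell_p$.
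- Both losses are at most $\alpha$ on $D(\{3\})$, since $\mathsf b$ strictly dominates $\mathsf h$.

Let $x$ put probability $7/8$ on $(\mathsf a,\mathsf a)$ and $1/8$ on $(\mathsf h,\mathsf h)$. Both losses in $x$ lie in $[1/16,1/8]$.

*Part 1.* Leaders 1 and 2 rank $(\mathsf h,\mathsf b)$ and $(\mathsf b,\mathsf h)$ oppositely, with gaps $\beta/4$. Each of them disagrees with leader 3 on $(\mathsf a,\mathsf a)$ and $(\mathsf h,\mathsf h)$, with gaps at least $1/2$. So no two leaders are equivalent.

The profiles $(\mathsf b,\mathsf h)$, $(\mathsf h,\mathsf b)$, and $(\mathsf a,\mathsf a)$ show that $v_1,v_2\le3/4$ and $v_3=0$. Thus $\gamma\ge1/16$, and $x$ is an SCE outcome. With the pairs above, (4) gives $\delta=\Omega(\beta)$.

Both $(\mathsf a,\mathsf a)$ and $(\mathsf b,\mathsf b)$ are Nash equilibria, and each leader's utility differs by $\alpha$ between them. Hence Lemma 2(a) applies with $\mu\ge(\alpha/3)^3$. The bound follows from (5).

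*Part 2.* Fix a surviving message $m_3^*$, and track a profile that starts at $(0,0,m_3^*)$. Initially, the larger of the two losses is at most $\alpha$.

Whenever the tracked message of $p\in\{1,2\}$ is deleted, replace it with a remaining message that does at least as well against the tracked profile. Her loss does not rise, so the larger loss grows by a factor of at most $1+\beta$. The final outcome is $x$. The number of replacements is therefore at least
$$\frac{\ln(1/(16\alpha))}{\ln(1+\beta)}\ge\frac{\ln(1/\alpha)}{2\beta}.$$
Each replacement corresponds to a different deleted message.

*Part 3.* A perfectly stable vector satisfies
$$\ell_1(x_\varnothing)\le\ell_1(x_{(1)})\le2\ell_2(x_{(1)})\le2\ell_2(x_{(1,2)})\le2\alpha<1/16.$$
Hence $x_\varnothing\ne x$. ∎

*Proof of Proposition 2.* Since $F=\varnothing$ and the classes are singletons,
$$v_p=\min_{\zeta\in\Delta(S_{-p})}\ \max_{s_p}\ u_p(s_p,\zeta).$$
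Indeed, obedience guarantees $p$ at least this value, and a minimizing $\zeta_p$ together with a best reply attains it. Take that outcome as $z_{c(p)}$. Build the ladder on the seed of Lemma 2(b), with $y$ the unique Nash equilibrium.

When someone opts out, $g(m)$ is a mixture of $y$ and possibly one $z_{c(p)}$. The latter occurs only if $p$ alone opts out and all the others send at least $2$. Resolve this mixture by a public lottery. In place of $y$, release everyone. In place of $z_{c(p)}$, bind the other leaders to a draw from $\zeta_p$ that is hidden from $p$.

In any continuation equilibrium, release leads to $y$, and punishment gives $p$ exactly $v_p$. So the only payoffs of the agreement game that can change are those of a leader who sends at least $2$ while another opts out. Lemmas 4 and 5 never use these payoffs, and the proof of Theorem 2 applies. ∎

## C Omitted Proofs for Section 6

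We use a standard consequence of the ellipsoid method [Grötschel et al., 1988, Chapter 6]. Consider a linear program over outcomes $x_1\in D(A_1),\dots,x_k\in D(A_k)$ and some auxiliary variables. Suppose that its objective and its explicitly listed constraints involve the outcomes only through the leaders' utilities. With a polynomial-time oracle, it can be solved in time polynomial in $k$, the listed data, and the game size. The dual is separated with one query per outcome, and the primal is then solved over the answers generated.

*Proof of Theorem 4.* Run the greedy process from the proof of Proposition 1. Each test of (2) takes two queries. If the process reaches $L$, it has found a recruitment order. Conversely, suppose that a recruitment order exists and that $A\ne L$. The first $p_i\notin A$ has $A_{i-1}\subseteq A$, so it satisfies (2) by monotonicity of $D$. Hence the process cannot stop early.

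To test for gains from agreement, maximize $t$ subject to $u_p(w)-u_p(y)\ge t$ for all leaders, with $w\in D(L)$ and $y\in D(\varnothing)$.

If either test succeeds, we obtain a seed from Lemma 2. The proof of Lemma 3 finds the classes and the opposing pairs with four queries per pair of leaders. Each $z_c$ and each $\underline e_c$ takes one more query. We can then test the conditions of Theorem 1 directly. The numbers $\theta,\mu,\gamma,\delta,\eta,K$, and $t_j$ have polynomial bit length, so the formulas of Appendix A.3 can be evaluated in polynomial time.

For optimization, one query gives a maximizer $x^*$ of $f_\lambda$ on $D(L)$ subject to $u_p\ge u_p(z_{c(p)})$ for all $p$. By the necessary conditions, its value bounds that of every solvable outcome. For $\varepsilon\in(0,1)$, the outcome $(1-\varepsilon/n)x^*+(\varepsilon/n)\sigma(L)$ is strictly above all the values $v_p$, as in Corollary 1. It is thus solvable, and it loses at most $\varepsilon$. ∎

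*Proof of Theorem 5.* By Lemma 1, the problem is a linear program of exponential size, so it is in EXPTIME. We prove hardness in five steps. We leave utilities unscaled, since positive affine rescaling does not affect the problem.

**The starting problem.** We are given disjoint alphabets $\Sigma_1,\dots,\Sigma_k$, with union $\Sigma$, and an asymmetric relation $\to$ within each alphabet. A *configuration* is a set $C$ with one symbol from each alphabet. We write $C[q]$ for the configuration obtained by putting $q$ in place of the symbol of its alphabet.

We are also given *rules* $(\Gamma,Q)$, where $\Gamma,Q\subseteq\Sigma$ and $|Q|\le2$. For each $q'\in Q$, there is some $q\in\Gamma$ with $q\to q'$. The *winning* configurations form the least set closed under every rule: if $\Gamma\subseteq C$ and $C[q']$ is winning for all $q'\in Q$, then $C$ is winning.

Deciding whether a given $C_0$ is winning is EXPTIME-hard. To see this, recall that EXPTIME equals alternating polynomial space [Chandra et al., 1981]. Take a one-tape machine whose branching steps are binary and change only the state. Use one alphabet per tape cell, and a control alphabet that stores the state, the head position, and possibly a pending instruction.

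Split each deterministic step into loading the instruction, rewriting the cell if it differs from the required symbol, and updating the control once the cell agrees. Each move now reads at most two symbols and replaces one of them. Existential and deterministic moves give rules with $|Q|=1$. A universal state gives one rule listing its successors, and an accepting state gives $Q=\varnothing$.

Finally, tag each symbol with a counter modulo $3$ that increases at every replacement, and copy the rules for all tags. Let $q\to q'$ when the symbols share an alphabet and the tag of $q'$ is one more than that of $q$. This relation is asymmetric, and the initial configuration is winning exactly when the machine accepts.

**Guarded inequalities.** Let $Y$ consist of variables $\mathsf s$ (start), $\mathsf c$ (certified), $\mathsf w$ (winning), and $y_q$ for $q\in\Sigma$. Each inequality below has a *guard*. It is *active* at a set $T$ if $T$ contains its guard.

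| | Guard | Inequality | Range |
|---|---|---|---|
| (I1) | $\varnothing$ | $y_q\ge4\mathsf s-2$ | $q\in\Sigma_1$ |
| (I2) | $\{q\}$ | $y_{q'}\ge2y_q-2$ | $q\in\Sigma_i$, $q'\in\Sigma_{i+1}$, $i<k$ |
| (I3) | $\{q\}$ | $\mathsf c\ge y_q-1$ | $q\in\Sigma_k$ |
| (I4) | $\Gamma$ | $\mathsf w\ge\mathsf c-\sum_{q'\in Q}(1+y_{q'})$ | rules $(\Gamma,Q)$ |
| (I5) | $\{q'\}$ | $y_q\ge2\mathsf w-1$ | $q\to q'$ |
| (I6) | $\{q,q'\}$ | $y_q+y_{q'}\le0$ | $q\to q'$ |
| (I7) | $C_0$ | $\mathsf w\le0$ | |

Write each inequality as $\psi\le0$, where $\psi$ is its smaller side minus its larger side. Every $\psi$ satisfies $\psi(0)\le0$, and $\psi\le8$ on $[-2,2]^Y$.

**The game.** The leaders are the symbols $q\in\Sigma$ and one more player $p_0$. The followers are a *center* and a *checker*.

The center's actions $\omega$ are $*$, the pairs $(v,+)$ and $(v,-)$ for $v\in Y$, and $(q,\mathrm{off})$ for $q\in\Sigma$. Let $W=2|Y|+|\Sigma|$. We regard each $v\in Y$ as a function of $\omega$, equal to $\pm W$ at $(v,\pm)$ and zero elsewhere. Similarly, $o_q$ equals $W$ at $(q,\mathrm{off})$ and zero elsewhere. The utilities are as follows.

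- Leader $p_0$ has one action and gets $\mathsf s(\omega)$.
- Leader $q$ can *pass* or *veto*. She gets $-y_q(\omega)$, plus $1$ if she vetoes and $\omega=(q,\mathrm{off})$.
- The checker can *pass* and get $0$. She can also name an inequality $\psi\le0$ with guard $\Gamma$, and get $\psi(\omega)-8\sum_{q\in\Gamma}o_q(\omega)$.
- The center loses $1$ if $\omega\ne*$ and the checker does not pass. She also loses $1$ if $\omega=(q,\mathrm{off})$ and $q$ vetoes. She has no other payoffs.

This is a polymatrix game on a star, of polynomial size. It has the following two properties.

*(P1) In any outcome of $D(L\setminus T)$, the expected values of the variables satisfy all inequalities active at $T$. Moreover, in expectation, $u_q=-y_q$ and $u_{p_0}=\mathsf s$.*

The center can secure her maximum utility $0$ by playing $*$, so her losses have probability zero. In particular, no veto bonus is paid. If $q\in T$, her obedience also excludes passing when $\omega=(q,\mathrm{off})$. Hence $o_q=0$ almost surely. For an active inequality, the checker's obedience now gives $\mathbb E[\psi\cdot\mathbf 1[\text{checker passes}]]\le0$. When she does not pass, $\omega=*$ and $\psi=\psi(0)\le0$. Thus $\mathbb E[\psi]\le0$, which proves (P1) because $\psi$ is affine.

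*(P2) Any assignment in $[-2,2]^Y$ that satisfies the inequalities active at $T$ is the vector of expected values of some outcome in $D(L\setminus T)$.*

Let the checker and all symbols pass. For each $v\in Y$, give probability $|v|/W$ to the action $(v,\pm)$ with the sign of $v$. Give probability $1/W$ to $(q,\mathrm{off})$ for each symbol $q\notin T$, and the rest to $*$. The center gets her maximum utility, and the leaders in $T$ are indifferent. The checker cannot gain from an active inequality, since it holds. For an inactive one, the subtracted term has expectation at least $8$. This proves (P2).

Write $v(T)$ for the value of variable $v$ at $T$. For a symbol $q\notin T$, condition (1) becomes
$$y_q(T)\le y_q(T+q).\tag{6}$$
We show that some dominant agreement gives $p_0$ at least $1$ if and only if $C_0$ is not winning. This suffices, since EXPTIME is closed under complement.

**Only if.** Suppose that $\mathsf s(\varnothing)\ge1$. Call $\{q_1,\dots,q_i\}$ a *prefix* if $q_h\in\Sigma_h$ for each $h\le i$. By (I1), (I2), and (6), induction gives $y_{q_i}\ge2$ at every nonempty prefix. By (I3), $\mathsf c(C)\ge1$ for every configuration $C$.

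We claim that $\mathsf w(C)\ge1$ for every winning $C$, by induction on its derivation. Let $(\Gamma,Q)$ be the last rule used. Take $q'\in Q$, let $q\in C$ satisfy $q\to q'$, and put $C'=C[q']$ and $U=C\cup C'$. Starting from the induction hypothesis, apply (I5), (6), (I6), and (6) in turn:
$$\mathsf w(C')\ge1\ \Rightarrow\ y_q(C')\ge1\ \Rightarrow\ y_q(U)\ge1\ \Rightarrow\ y_{q'}(U)\le-1\ \Rightarrow\ y_{q'}(C)\le-1.$$
Now (I4) gives $\mathsf w(C)\ge1$, also when $Q=\varnothing$. By (I7), $C_0$ is not winning.

**If.** Suppose that $C_0$ is not winning. For $T\subseteq\Sigma$, set all the variables to zero, with the following exceptions.

1. At $\varnothing$, set $\mathsf s=1$.
2. At a prefix $\{q_1,\dots,q_i\}$ with $0\le i\le k$, set $y_{q_i}=2$ if $i\ge1$. If $i<k$, also set $y_q=2$ for all $q\in\Sigma_{i+1}$.
3. At a configuration $C$, also set $\mathsf c=1$. If $C$ is winning, set $\mathsf w=1$, and set $y_q=1$ whenever $q\to q'$ for some $q'\in C$.
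4. At a configuration $C$, also set $y_{q'}=-1$ whenever $q\to q'$ for some $q\in C$ and $C[q']$ is winning.
5. At $C\cup C[q']$, where $q\in C$, $q\to q'$, and $C[q']$ is winning, set $y_q=1$ and $y_{q'}=-1$.

These assignments are consistent because $\to$ is asymmetric. All values $y_q$ are at least $-1$. We check the active inequalities.

- (I1) holds by items 1 and 2.
- (I2) and (I3) hold by items 2 and 3 when the guard symbol has $y_q=2$. If it has $y_q=1$, we are in item 5, and both sides are zero. Otherwise, they are slack.
- The right side of (I4) is positive only at a configuration $C$ with $y_{q'}=-1$ for all $q'\in Q$. Then it equals $1$, and $C$ is winning by that rule.
- (I5) holds by item 3 when $\mathsf w=1$, and trivially otherwise.
- (I6) is active only at sets containing two symbols of one alphabet. There, either item 5 applies or all variables are zero.
- (I7) holds because $\mathsf w=1$ only at winning configurations.

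For (6), take $q\notin T$. If $y_q(T)>0$, then $y_q(T+q)$ has the same value, by item 2 or by items 3 and 5. If $y_q(T+q)<0$, then $y_q(T)$ has the same value, by items 5 and 4. In every other case, $y_q(T)\le0\le y_q(T+q)$.

By (P2), these assignments come from outcomes $x_T$. Set $x_{T+p_0}=x_T$, which is allowed because $p_0$ has one action. The resulting family satisfies (1) and gives $u_{p_0}(x_\varnothing)=1$. ∎

*Proof of Theorem 6.* Maximize $f_\lambda(x_\varnothing)$ over outcomes $x_T\in D(L\setminus T)$ with $|T|\le d$, imposing (1) only for $|T|<d$. This relaxation has $n^{O(d)}$ outcomes and constraints, so it can be solved within the stated time. Its value is at least that of every dominant agreement.

Fix a CE $y$. Define $x'_T=y$ for $|T|\ge d$, and otherwise
$$x'_T=\Big(1-\frac{|T|}d\Big)x_T+\frac{|T|}d\,y.$$
Then $x'_T\in D(L\setminus T)$ and $x'_\varnothing=x_\varnothing$. For $|T|\ge d$, condition (1) holds with equality. For $|T|=i<d$ and $q\notin T$,
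$$u_q(x'_{T+q})-u_q(x'_T)=\Big(1-\frac{i+1}d\Big)\big(u_q(x_{T+q})-u_q(x_T)\big)+\frac{u_q(y)-u_q(x_T)}d\le\frac1d.$$
For perfect stability, use sequences $\pi$ in place of sets $T$ throughout. ∎
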